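# PROJECTED STRUCTURED SECANT SCHEMES WITH MODIFIED CHOLESKY FACTORIZATIONS: A RANK CRITERION FOR SUPERLINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected structured secant method of Mahdavi-Amiri and Ansari for constrained nonlinear least squares. Its Hessian approximation may be indefinite, and is corrected only when the step is computed. We ask which corrections preserve local two-step Q-superlinear convergence. We use the standard second order assumptions, a small constant in the update test, and either DFP updates or BFGS updates that start from a nonsingular matrix and remain defined and bounded. Among runs whose corrected matrices and their inverses are bounded, the rate is guaranteed for all problems if and only if the rank of the correction always equals the number of nonpositive eigenvalues. For the Moré–Sorensen and Cheng–Higham factorizations with a small fixed floor, the rate holds without assuming these bounds on the corrected matrices, and the initial matrix need be neither accurate nor definite. For the Gill–Murray–Wright factorization, we give a well conditioned problem on which both updates, initialized by the Gauss–Newton matrix, converge only linearly from an open set of starting points.

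MSC(2010): Primary: 90C53; Secondary: 49M37, 65F05.

Keywords: Constrained nonlinear least squares, exact penalty method, projected structured Hessian update, modified Cholesky factorization.

## 1. Introduction

A structured secant method approximates a least squares Hessian by the Gauss–Newton matrix plus an updated correction. Mahdavi-Amiri and Bartels [16] built such a method into the exact penalty algorithm of Coleman and Conn [9]. Mahdavi-Amiri and Ansari [15], drawing on [10, 18], proved local two-step superlinear convergence of a DFP variant; see [1] for further updates. These theorems start from an accurate matrix, so all the approximations are positive definite.

In an actual run, the Gauss–Newton term changes from point to point, and the sum can become indefinite (see also [4]). The algorithm of [15] then obtains its step from a modified Cholesky factorization, but goes on updating the unmodified matrix. In Newton's method such a modification disappears near a regular minimizer. We ask whether it is equally harmless here: *which modifications preserve superlinear convergence when the matrix that reaches the neighborhood of the solution is indefinite?*

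Modified Cholesky algorithms are usually compared by their cost, the norm of the correction and the conditioning of the result [12]. We show that the answer depends on the rank of the correction. Under Assumptions 2.1 and 4.3, which include a small constant in the update test and a boundedness proviso for BFGS, we prove the following.

- Any modification that keeps the modified matrices and their inverses bounded gives local R-linear convergence (Theorem 4.6).
- Subject to these bounds, two-step Q-superlinear convergence holds for all problems exactly when the correction always has the least possible rank (Theorem 4.8 and Corollary 5.2).
- The factorizations of Moré and Sorensen [17] and Cheng and Higham [8], with a small fixed floor, supply the bounds themselves and give this rate (Corollary 4.9).

We then show that the factorization of Gill, Murray and Wright [13] can lose the rate on an open set of starting points, with all matrices bounded and every update performed (Theorem 5.4).

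The closest earlier analyses avoid this question. Byrd and Nocedal [7] and Rodomanov and Nesterov [19] allow inaccurate initial matrices, but require them to be positive definite. The line search SR1 theorem in [14] assumes positive definite approximations, while [2, 6] handle indefinite ones by trust regions. We know of no earlier result relating the rate of a secant method to the rank of the modification.

Section 2 describes the iteration, and Section 3 the modifications. Section 4 contains the convergence theorems. Section 5 gives the converse and the example, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $H$, $\iota(H)$ is the number of nonpositive eigenvalues. A subscript $k$ or $*$ on a function means evaluation at $x_k$ or $x^*$.

## 2. Constrained Nonlinear Least Squares

Let $\phi(x)=\frac12\|F(x)\|^2$. The exact penalty method minimizes $\mu\phi$ plus the $\ell_1$ norm of the constraint violation. As in [15, Section 4], we consider its final phase, where $\mu>0$ is fixed, the active set has been identified, and full steps are taken. With $c$ the vector of active constraints, the problem is

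$$\min_x\ \mu\phi(x)\quad\text{s.t.}\quad c(x)=0. \tag{2.1}$$

Let the columns of $G(x)$ and $A(x)$ be the gradients of the residuals and of the active constraints. Let $Y(x)$ and $Z(x)$ be orthonormal bases for the range of $A(x)$ and the null space of $A(x)^T$, the latter of dimension $d\ge1$. Put $Q=\mu Z^TGG^TZ$, and let $\lambda(x)$ be the least squares solution of $A\lambda=\mu\nabla\phi$.

**Assumptions 2.1.**

(**A**) *$F$ and $c$ have Lipschitz continuous second derivatives near $x^*$, and $Z$ is Lipschitz continuous there.*

(**B**) *$c_*=0$, $A_*$ has full column rank, and $\mu\nabla\phi_*=A_*\lambda^*$.*

(**C**) *With $W_*=\mu\nabla^2\phi(x^*)-\sum_i\lambda_i^*\nabla^2c_i(x^*)$, the matrix $H_*=Z_*^TW_*Z_*$ has smallest eigenvalue $m>0$.*

2.1. **The Updates.** For $u^Ts>0$ and $V=I-us^T/u^Ts$, the updates of a symmetric matrix $H$ are

$$H^+_{\rm DFP}=VHV^T+\frac{uu^T}{u^Ts},\qquad H^+_{\rm BFGS}=H-\frac{Hss^TH}{s^THs}+\frac{uu^T}{u^Ts}. \tag{2.2}$$

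The second requires $s^THs\ne0$. Both satisfy $H^+s=u$. We use three standard identities, none of which needs definiteness. With $\varrho=u-Hs$ and $g=u/u^Ts-Hs/s^THs$,

$$H^+_{\rm DFP}-H=\frac{\varrho u^T+u\varrho^T}{u^Ts}-\frac{\varrho^Ts}{(u^Ts)^2}uu^T,\qquad H^+_{\rm BFGS}=H^+_{\rm DFP}-(s^THs)gg^T, \tag{2.3}$$

and, for nonsingular $H$,

$$(H^+_{\rm BFGS})^{-1}=V^TH^{-1}V+\frac{ss^T}{u^Ts}. \tag{2.4}$$

2.2. **The Algorithm.** The following is the final phase of the method in [15]. A hat denotes the modified matrix, which is discussed in Section 3.

**Algorithm 1.** Choose $x_0$, a symmetric $B_0$, and $\eta,\nu>0$. For $k=0,1,\dots$:

1. Set $H_k=Q_k+B_k$ and solve $\hat H_kp_k=-\mu Z_k^T\nabla\phi_k$.
2. Set $h_k=Z_kp_k$, $v_k=-A_k(A_k^TA_k)^{-1}c(x_k+h_k)$ and $x_{k+1}=x_k+h_k+v_k$.
3. Set $s_k=Z_{k+1}^T(x_{k+1}-x_k)$, $q_k=Y_{k+1}^T(x_{k+1}-x_k)$ and
$$y_k=Z_{k+1}^T\big[\mu(G_{k+1}-G_k)F_{k+1}+A_k\lambda_k\big],\quad u_k=Q_{k+1}s_k+y_k,\quad H_k'=Q_{k+1}+B_k.$$
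4. If $u_k^Ts_k>0$ and
$$\|q_k\|<\eta_k\|s_k\|,\qquad \eta_k=\eta/(k+1)^{1+\nu}, \tag{2.5}$$
let $H_{k+1}$ be the update of $H_k'$ with $(s_k,u_k)$. Otherwise, let $H_{k+1}=H'_k$. Set $B_{k+1}=H_{k+1}-Q_{k+1}$.

## 3. The Modified Projected Hessian

**Definition 3.1.** A *modification* assigns to each symmetric $d\times d$ matrix $H$ a positive semidefinite matrix $D=D(H)$ such that $\hat H=H+D$ is positive definite. It is *regular* if $\hat H$ and $\hat H^{-1}$ are bounded on bounded sets of matrices. We put

$$T(H)=\hat H^{-1}D=I-\hat H^{-1}H,$$

$$\theta(H)=\max\{w^THw:\ w\in\operatorname{range}T(H),\ \|w\|\le1\}.$$

No continuity is assumed, so pivoting is allowed. The number $\theta(H)\ge0$ is the largest positive curvature of $H$ along the directions affected by the modification.

**Lemma 3.2.** *We have $\operatorname{rank}D(H)\ge\iota(H)$. The following are equivalent:*

(i) $\operatorname{rank}D(H)=\iota(H)$;

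(ii) *$T(H)$ has no eigenvalue in $(0,1)$;*

(iii) $\theta(H)=0$.

*Proof.* Choose a basis with $w_i^T\hat Hw_j=\delta_{ij}$ and $Dw_i=\omega_i\hat Hw_i$. The $\omega_i\ge0$ are the eigenvalues of $T$, and $w_i^THw_j=(1-\omega_i)\delta_{ij}$. The rank of $D$ is the number of positive $\omega_i$. By Sylvester's law, $\iota(H)$ is the number of $\omega_i\ge1$. Finally, the range of $T$ is spanned by the $w_i$ with $\omega_i>0$. All the claims follow. □

When (i) holds, we say that the modification has *minimal rank* at $H$. A modification of minimal rank everywhere leaves nearly singular positive definite matrices unchanged, and so is not regular. Practical rules therefore use a floor $\delta>0$, which we take to be fixed.

3.1. **Modifications by Congruence.** Write $H=M\operatorname{diag}(\ell_i)M^T$ with $\|M\|,\|M^{-1}\|\le\kappa$, where $\kappa$ is independent of $H$. Set

$$\hat H=M\operatorname{diag}(\hat\ell_i)M^T,\qquad \hat\ell_i=\max(\ell_i,\delta)\quad\text{or}\quad\hat\ell_i=\max(|\ell_i|,\delta). \tag{3.1}$$

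The spectral decomposition gives $\kappa=1$. The algorithms of Cheng and Higham [8] and Moré and Sorensen [17] use the first and second choices in (3.1), respectively. They obtain $M$ by diagonalizing the blocks of a pivoted symmetric indefinite factorization. Its unit triangular factor has entries bounded by an absolute constant, so $\kappa$ depends only on $d$; see [12].

**Lemma 3.3.** *The modification (3.1) is regular, and $\theta(H)\le\kappa^2\delta$ for all $H$.*

*Proof.* Regularity follows from $\delta\le\hat\ell_i\le\max(\delta,\kappa^2\|H\|)$. Since $T=M^{-T}\operatorname{diag}(1-\ell_i/\hat\ell_i)M^T$, a vector $w$ in its range has $(M^Tw)_i=0$ whenever $\ell_i\ge\delta$. Hence $w^THw\le\delta\|M^Tw\|^2$. □

3.2. **The Gill–Murray–Wright Modification.** For $d\ge2$, the GMW algorithm [13, 12] sets

$$\beta^2=\max\Big\{\max_i|H_{ii}|,\ \max_{i\ne j}|H_{ij}|/\sqrt{d^2-1},\ \delta\Big\}.$$

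It then performs symmetric elimination, each time pivoting on a diagonal entry of largest magnitude. If $a$ is the pivot and $b$ is the rest of its column, $a$ is replaced by

$$\max\{\delta,\ |a|,\ \|b\|_\infty^2/\beta^2\}$$

before the elimination step. The increases of the pivots form the diagonal matrix $D$.

The new pivots are at least $\delta$, the multipliers are at most $\beta/\sqrt\delta$ in magnitude, and each step changes a remaining entry by at most $\beta^2$. Thus the modification is regular. If $H\succeq\delta I$, then $a\ge\delta$ and $\|b\|_\infty^2\le a\beta^2$ at every step, so $D=0$.

## 4. Local Superlinear Convergence

The usual secant analysis shows that $H_k$ becomes accurate along the steps. The Dennis–Moré condition [11] would require this of $\hat H_k$, and that can fail. We show instead that $H_k$ also becomes accurate along the *errors* (Lemma 4.7). The new error then lies almost in the range of $T(H_k)$, while $H_k$ has almost the true curvature along it. If $\theta(H_k)<m$, the new error must be small.

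The matrix estimates below follow Broyden, Dennis and Moré [3], and the treatment of skipped updates follows [18]. Our error measure exploits the fast decrease of the constraints under the Coleman–Conn step, as does Byrd [5].

**Notation 4.1.** *Let $e_k=x_k-x^*$, $\sigma_k=\max(\|e_k\|,\|e_{k+1}\|)$ and $\gamma_k=\eta_k+\sigma_k$. Let*

$$z(x)=\mu H_*^{-1}Z(x)^T\nabla\phi(x),\qquad \|z\|_*^2=z^TH_*z,\qquad r(x)=\big(\|z(x)\|_*^2+\|c(x)\|\big)^{1/2}.$$

*Put $a_k=\|(H_k-H_*)s_k\|/\|s_k\|$ if an update is made at iteration $k$, and $a_k=0$ otherwise.*

Since $Z^TA=0$, we have $H_*z=Z^T(\mu\nabla\phi-A\lambda^*)$. Thus, for $e=x-x^*$,

$$H_*z(x)=Z_*^TW_*e+O(\|e\|^2),\qquad c(x)=A_*^Te+O(\|e\|^2). \tag{4.1}$$

The map $e\mapsto(Z_*^TW_*e,A_*^Te)$ is injective. Hence, near $x^*$, $\|e\|$ is comparable to $\|z\|+\|c\|$, and

$$C^{-1}r(x)^2\le\|e\|\le Cr(x). \tag{4.2}$$

**Lemma 4.2.** *There is $L>0$, depending only on the problem, such that for $\sigma_k$ sufficiently small,*

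$$\|H_k'-H_k\|\le L\sigma_k,\qquad \|u_k-H_*s_k\|\le L(\|q_k\|+\sigma_k\|s_k\|).$$

*Proof.* The first bound is the Lipschitz continuity of $Q$. For the second, note that $Z_{k+1}^TA_k\lambda_k=-Z_{k+1}^T(A_{k+1}-A_k)\lambda_k$ and $\lambda_k=\lambda^*+O(\sigma_k)$. Taylor's theorem gives

$$y_k=Z_{k+1}^T(W_*-\mu G_*G_*^T)(x_{k+1}-x_k)+O(\sigma_k\|x_{k+1}-x_k\|).$$

Substitute $x_{k+1}-x_k=Z_{k+1}s_k+Y_{k+1}q_k$ and add $Q_{k+1}s_k$. □

**Assumptions 4.3.** *Let $\Lambda>0$ be an arbitrary constant.*

(**D**) $\eta\le\bar\eta:=\min\{1,m/(4L)\}$.

(**E**) *$\|H_0\|\le\Lambda$. For some $0\le k_1\le\infty$, BFGS is used when $k<k_1$ and DFP when $k\ge k_1$. If $k_1>0$, then $H_0$ is nonsingular with $\|H_0^{-1}\|\le\Lambda$, the BFGS updates are defined, and $\|H_k\|\le\Lambda$ for $k\le k_1$.*

(**F**) *Either the modification is regular, or $\|\hat H_k\|,\|\hat H_k^{-1}\|\le\Lambda$ for all $k$.*

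For DFP ($k_1=0$), any symmetric $H_0$ is allowed. For BFGS ($k_1=\infty$), some proviso is needed, because $s^THs$ can vanish when $H$ is indefinite. Given a nonsingular $H_0$, one can enforce (E) by changing permanently to DFP when a BFGS update would be undefined or have norm above $\Lambda$.

From now on, constants depend only on the problem, the modification, $\eta$, $\nu$ and $\Lambda$.

**Lemma 4.4.** *Suppose that $\|\hat H_k^{-1}\|\le K$. For $\|e_k\|$ sufficiently small, with constants depending also on $K$,*

(i) $\|p_k\|\le Cr_k$ *and* $\|e_{k+1}\|\le C\|e_k\|$;

(ii) $\|c_{k+1}\|\le Cr_k^3$ *and* $r_{k+1}\le C\|e_k\|$;

(iii) $z_{k+1}=z_k+p_k+O(r_k^2)$, $\ s_k=p_k+O(r_k^2)$ *and* $q_k=O(r_k^2)$.

*Proof.* We have $p_k=-\hat H_k^{-1}H_*z_k$, so $\|h_k\|=\|p_k\|\le C\|z_k\|$. Since $c(x_k+h_k)=c_k+O(\|h_k\|^2)$, we get $\|v_k\|\le Cr_k^2\le C\|e_k\|$. This proves (i). Next,

$$c_{k+1}=c(x_k+h_k)+A_k^Tv_k+O(\|e_k\|\,\|v_k\|)=O(\|e_k\|r_k^2).$$

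By (4.2), this is both $O(r_k^3)$ and $O(\|e_k\|^2)$, and (ii) follows. Finally, $x_{k+1}-x_k$ differs from both $Z_*p_k$ and $Z_{k+1}p_k$ by $O(r_k^2)$. With (4.1), this gives (iii). □

**Lemma 4.5.** *Under Assumptions 2.1 and 4.3, there are $\sigma_*>0$ and $\Lambda_1$, independent of $N$, with the following property. If $\sum_{k<N}\sigma_k\le\sigma_*$, then for $k<N$ an update is made exactly when (2.5) holds, and*

$$\max_{k\le N}\|H_k\|\le\Lambda_1,\qquad \sum_{k<N}a_k^2\le\Lambda_1,\qquad \|H_{k+1}-H_k\|\le\Lambda_1(a_k+\gamma_k).$$

*Proof.* Take $\sigma_*\le\bar\eta$ small enough for Lemma 4.2. If (2.5) holds, then

$$\|u_k-H_*s_k\|\le L\gamma_k\|s_k\|\le\tfrac m2\|s_k\|.$$

Thus $u_k^Ts_k\ge\frac m2\|s_k\|^2>0$, and the update is made.

Both updates commute with the substitution $(H,s,u)\mapsto(H_*^{-1/2}HH_*^{-1/2},H_*^{1/2}s,H_*^{-1/2}u)$. At the cost of changing constants, we may therefore take $H_*=I$.

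We treat the two phases separately. Let $E_k=H_k^{-1}-I$ in the BFGS phase and $E_k=H_k-I$ in the DFP phase, and put $n_k=1+\|E_k\|_F$. By (E), $n_k$ is bounded by a constant $\bar n$ at the start of each phase.

Let $P_k=I-s_ks_k^T/\|s_k\|^2$ if an update is made, and $P_k=I$ otherwise. In an update, $V=P_k+O(\gamma_k)$, and both $u_ku_k^T/u_k^Ts_k$ and $s_ks_k^T/u_k^Ts_k$ equal $I-P_k+O(\gamma_k)$. If $\sigma_kn_k$ is small, passing from $H_k$ to $H_k'$ changes $E_k$ by $O(\sigma_kn_k^2)$, and in the BFGS phase it preserves nonsingularity. Hence (2.2) and (2.4) give

$$\|E_{k+1}-P_kE_kP_k\|_F\le C(\gamma_kn_k+\sigma_kn_k^2).$$

It follows that $n_{k+1}\le n_k(1+C\gamma_k+C\sigma_kn_k)$. Put $n^\dagger=\bar n\exp(C\sum_k\eta_k+C+1)$, and reduce $\sigma_*$ so that $\sigma_*n^\dagger$ is small and $C\sigma_*n^\dagger\le1$. Induction gives $n_k\le n^\dagger$ throughout the phase. Therefore

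$$E_{k+1}=P_kE_kP_k+O(\gamma_k).$$

With $\tilde a_k=\|E_k(I-P_k)\|_F$, we have

$$\|P_kE_kP_k\|_F^2\le\|E_k\|_F^2-\tilde a_k^2,\qquad \|E_k-P_kE_kP_k\|_F\le2\tilde a_k.$$

Summing the first inequality gives $\sum\tilde a_k^2\le C$, and the second gives $\|E_{k+1}-E_k\|\le C(\tilde a_k+\gamma_k)$.

For DFP, $\tilde a_k=a_k$ and the proof is complete. For BFGS, both $H_k$ and $H_k^{-1}$ are bounded. The identity $H_k-I=-H_kE_k$ makes $a_k$ and $\tilde a_k$ comparable, and $H_{k+1}-H_k=-H_{k+1}(E_{k+1}-E_k)H_k$ gives the last bound. □

The next theorem needs no condition on the rank.

**Theorem 4.6.** *Under Assumptions 2.1 and 4.3, there are $\epsilon>0$, $C_0$ and $\rho\in(0,1)$ such that, if $\|e_0\|\le\epsilon$, then the conclusions of Lemma 4.5 hold for all $N$, and*

$$r_j\le C_0\rho^{j-k}r_k,\qquad j\ge k\ge0. \tag{4.3}$$

*In particular, $x_k\to x^*$ at least R-linearly. Moreover, the numbers $\alpha_k=a_k+r_k/\eta_k$ satisfy $\sum_k\alpha_k^2\le2\Lambda_1+2$ and*

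$$\|(H_k-H_*)p_k\|\le C\alpha_kr_k. \tag{4.4}$$

*Proof.* By (F), there is $K\ge2m$ that bounds $\|\hat H_k\|$ and $\|\hat H_k^{-1}\|$ whenever $\|H_k\|\le\Lambda_1$.

Consider an iteration to which Lemmas 4.4 and 4.5 apply, and note that $r_k\le\alpha_k$. If an update is made, (4.4) follows from the definition of $a_k$ and Lemma 4.4. Otherwise, $\|s_k\|\le\|q_k\|/\eta_k$, so $\|p_k\|\le Cr_k^2/\eta_k$, and (4.4) holds again.

Using $H_*z_k=-\hat H_kp_k$, we obtain

$$\begin{aligned}\|z_k+p_k\|_*^2&=\|z_k\|_*^2-p_k^T\hat H_kp_k-p_k^TD(H_k)p_k+p_k^T(H_*-H_k)p_k\\&\le(1-m/K)\|z_k\|_*^2+C\alpha_kr_k^2.\end{aligned}$$

By Lemma 4.4, $r_{k+1}\le\rho_0e^{C\alpha_k}r_k$, where $\rho_0=(1-m/K)^{1/2}$. Fix $\rho\in(\rho_0,1)$. For a suitable $C'$, we have $C\alpha\le\ln(\rho/\rho_0)+C'\alpha^2$ for all $\alpha$. Thus

$$r_{k+1}\le\rho\,e^{C'\alpha_k^2}r_k. \tag{4.5}$$

Set $C_0=\exp(C'(2\Lambda_1+2))$. Suppose that $x_0,\dots,x_N$ lie in the neighborhood where (4.2) holds, and that (4.3) holds for $j\le N$. Then $\sum_{k\le N}\|e_k\|$ and $\sum_{k\le N}(r_k/\eta_k)^2$ tend to zero with $\epsilon$, uniformly in $N$.

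For small $\epsilon$, Lemma 4.5 gives $\|H_N\|\le\Lambda_1$, and Lemma 4.4 gives $\|e_{N+1}\|\le C\|e_N\|$. So $x_{N+1}$ lies in the neighborhood, and Lemma 4.5 applies with $N+1$. Hence $\sum_{k\le N}\alpha_k^2\le2\Lambda_1+2$. Multiplying the inequalities (4.5) proves (4.3) for $j=N+1$. □

**Lemma 4.7.** *In the setting of Theorem 4.6, let $b_k=\sum_{j\ge k}\rho^{j-k}(\alpha_j+\gamma_j)$. Then $\sum_kb_k^2\le C$ and*

$$\|(H_k-H_*)z_k\|+\|(H_k-H_*)z_{k+1}\|\le Cb_kr_k.$$

*Proof.* The first claim is Young's inequality for convolutions. For $j\ge k$, Lemmas 4.4 and 4.5 with (4.3) and (4.4) give

$$\begin{aligned}\|(H_k-H_*)(z_{j+1}-z_j)\|&\le\|(H_j-H_*)p_j\|+\|H_j-H_k\|\,\|p_j\|+Cr_j^2\\&\le C\rho^{j-k}r_k\sum_{i=k}^j(\alpha_i+\gamma_i).\end{aligned}$$

The sum of the right side over $j\ge k$ is $Cb_kr_k/(1-\rho)$. Since $z_j\to0$, the vectors $-z_k$ and $-z_{k+1}$ are the sums of $z_{j+1}-z_j$ over $j\ge k$ and $j\ge k+1$, respectively. □

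We can now prove the main convergence result.

**Theorem 4.8.** *Let Assumptions 2.1 and 4.3 hold, and let $\|e_0\|\le\epsilon$, with $\epsilon$ as in Theorem 4.6. Suppose that*

$$\theta(H_k)\le\bar\theta<m\quad\text{for all }k.$$

*Then there are numbers $\tau_k$ with $\sum_k\tau_k^2\le C$ such that*

$$r_{k+1}\le\tau_kr_k,\qquad \|e_{k+2}\|\le C\tau_{k+1}\|e_k\|.$$

*Thus $x_k\to x^*$ two-step Q-superlinearly. Also, $\|e_k\|\le(C/k)^{k/2}\|e_0\|$ for $k\ge1$. Here the constants depend on $m-\bar\theta$ as well.*

*Proof.* Let $w=T(H_k)z_k$. By Lemmas 4.4 and 4.7, and since $r_k\le b_k$,

$$z_{k+1}=z_k-\hat H_k^{-1}H_*z_k+O(r_k^2)=w+O(b_kr_k).$$

The bound for $z_{k+1}$ in Lemma 4.7 now gives $\|(H_k-H_*)w\|\le Cb_kr_k$. As $w$ lies in the range of $T(H_k)$,

$$(m-\bar\theta)\|w\|^2\le w^T(H_*-H_k)w\le Cb_kr_k\|w\|.$$

Hence $\|z_{k+1}\|\le Cb_kr_k$. Since $\|c_{k+1}\|\le Cr_k^3$, we may take $\tau_k=C(b_k+r_k^{1/2})$, which is square summable. By (4.2) and Lemma 4.4(ii),

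$$\|e_{k+2}\|\le Cr_{k+2}\le C\tau_{k+1}r_{k+1}\le C\tau_{k+1}\|e_k\|.$$

Finally, $\|e_k\|\le C\tau_1\cdots\tau_{k-1}\|e_0\|$. The arithmetic–geometric mean inequality, used as in [19], gives the last bound. □

**Corollary 4.9.** *Let Assumptions 2.1, (D) and (E) hold, and use a modification (3.1) with $\kappa^2\delta<m$. Then the conclusions of Theorem 4.8 hold whenever $x_0$ is sufficiently close to $x^*$. In particular, with DFP updates they hold for every symmetric $B_0$, in a neighborhood depending on a bound for $\|B_0\|$.*

*Proof.* Lemma 3.3 gives (F) and the bound on $\theta$. □

The corollary does not require the matrices $H_k$ ever to become positive definite.

## 5. Loss of Superlinear Convergence

In this section $\mu=1$, $x=(z,x')\in\mathbf R^d\times\mathbf R$, the only constraint is $x'=0$, and $Z=[I\ \ 0]^T$. For a positive definite $H_*$, consider the linear problem

$$\min\ \tfrac12\|H_*^{1/2}z\|^2\quad\text{s.t.}\quad x'=0. \tag{5.1}$$

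At feasible points with $z_k\neq0$, we have $q_k=0$, $s_k=p_k$, $u_k=H_*p_k$ and $H'_k=H_k$. Every update is therefore accepted.

5.1. **Necessity of Minimal Rank.** Excess rank at a single matrix is enough to lose the rate.

**Theorem 5.1.** *Suppose that $\operatorname{rank}D(H)>\iota(H)$ for some $H$. Then there are a problem (5.1), a number $\omega\in(0,1)$ and nonzero starting points arbitrarily close to $x^*=0$ such that Algorithm 1, with $H_0=H$ and either update, gives $H_k=H$ and $x_k=\omega^kx_0$ for all $k$.*

*Proof.* By Lemma 3.2, $T(H)w=\omega w$ for a unit vector $w$ and some $\omega\in(0,1)$. Then $w^THw=(1-\omega)w^T\hat Hw>0$. The matrix

$$H_*=\frac{Hww^TH}{w^THw}+I-ww^T$$

is positive definite and satisfies $H_*w=Hw$. If $z_k$ is a nonzero multiple of $w$ and $H_k=H$, then $p_k=-(1-\omega)z_k$ and $u_k=Hs_k$. Both updates leave $H$ unchanged. □

**Corollary 5.2.** *For any modification of $d\times d$ matrices, the following are equivalent:*

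(i) *It has minimal rank at every $H$.*

(ii) *For every problem satisfying Assumptions 2.1 with null space dimension $d$, every $\eta\le\bar\eta$, $\nu>0$ and $\Lambda$, there is $\epsilon>0$ such that each run satisfying (E), $\|e_0\|\le\epsilon$ and $\|\hat H_k\|,\|\hat H_k^{-1}\|\le\Lambda$ for all $k$ converges to $x^*$ two-step Q-superlinearly.*

*Proof.* If (i) holds, then $\theta\equiv0$ by Lemma 3.2, and Theorem 4.8 applies. If (i) fails, the DFP runs of Theorem 5.1 contradict (ii). □

For example, adding a positive multiple of the identity has excess rank whenever $H$ has a positive eigenvalue.

5.2. **Failure on an Open Set.** The starting points in Theorem 5.1 are special, and one might expect a small perturbation to expose the false negative curvature. We show that this need not happen. Take $d=3$ and the GMW modification with $0<\delta<1/3$. Let

$$H^\circ=\begin{pmatrix}-5/9&1&0\\1&1/8&0\\0&0&1\end{pmatrix},\qquad H_*=\begin{pmatrix}13/27&2/9&0\\2/9&17/24&0\\0&0&1\end{pmatrix}.$$

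The eigenvalues of $H_*$ lie in $(1/3,1]$.

For $H$ near $H^\circ$, we have $\beta^2=H_{33}$, and the pivot order is $3,1,2$. The first pivot is unchanged, and leaves the Schur complement $R_{ij}=H_{ij}-H_{i3}H_{j3}/H_{33}$. The second pivot is raised to $R_{12}^2/H_{33}$. The third pivot is then $R_{22}-H_{33}\approx-7/8$, and its sign is reversed. Thus

$$D(H)=\operatorname{diag}\big(R_{12}^2/H_{33}-R_{11},\ \ 2(H_{33}-R_{22}),\ \ 0\big). \tag{5.2}$$

This is a smooth function of $H$, with $D(H^\circ)=\operatorname{diag}(14/9,7/4,0)$. Its rank is two, whereas $\iota(H^\circ)=1$.

We use the basis and dual basis

$$t_1=(3,4,0)^T,\qquad t_2=(-3,2,0)^T,\qquad t_3=(0,0,1)^T,$$

$$w_1=\tfrac1{18}(2,3,0)^T,\qquad w_2=\tfrac1{18}(-4,3,0)^T,\qquad w_3=t_3.$$

Write $h_{ij}=t_i^THt_j$, so that $H=\sum h_{ij}w_iw_j^T$. In this basis,

$$H^\circ\sim\operatorname{diag}(21,-\tfrac{33}2,1),\quad \hat H^\circ\sim\operatorname{diag}(63,\tfrac92,1),\quad H_*\sim\operatorname{diag}(21,\tfrac92,1). \tag{5.3}$$

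Write $z=\zeta(t_1+\chi_2t_2+\chi_3t_3)$ with $\zeta>0$. By homogeneity, an iteration on (5.1) defines a map $\Phi$ of the state $(H,\chi)$, which is smooth near $(H^\circ,0)$. By (5.3), this state is fixed, and at it $\zeta^+=\frac23\zeta$.

**Lemma 5.3.** *Fix either update and a neighborhood of $(H^\circ,0)$. Every orbit of $\Phi$ that starts sufficiently close to $(H^\circ,0)$ remains in that neighborhood and converges.*

*Proof.* Put $\varepsilon=h_{11}-21$, and split the state into

$$\xi=(\varepsilon,h_{13},\chi_2,\chi_3,h_{12}),\qquad \pi=(h_{22},h_{23},h_{33}).$$

We first compute $J=\partial\xi^+/\partial\xi$ at the fixed state. In this computation $\zeta=1$, $\pi$ is held fixed, and equalities hold to first order in $\xi$.

The changes in $R_{11}$, $R_{12}$ and $R_{22}$ are

$$\frac{4\varepsilon-16h_{12}}{324},\qquad \frac{6\varepsilon-6h_{12}}{324},\qquad \frac{9\varepsilon+18h_{12}}{324}.$$

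By (5.2), $t_1^TDt_2=-9D_{11}+8D_{22}=-h_{12}-\frac23\varepsilon$, and $Dt_3=0$. Therefore

$$t_1^T\hat Ht_2=-\tfrac23\varepsilon,\qquad t_1^T\hat Ht_3=h_{13}.$$

Note that $h_{12}$ has cancelled. Write $p=\sum p^{(i)}t_i$, where $p^{(1)}=-1/3$ at the fixed state. The second and third rows of $\hat Hp=-H_*z$ give

$$p^{(2)}=-\chi_2-\tfrac4{81}\varepsilon,\qquad p^{(3)}=-\chi_3+\tfrac13h_{13}.$$

Now $\chi_i^+=\frac32(\chi_i+p^{(i)})$. The three rows of the secant equation $(H^+-H_*)p=0$ give $\varepsilon^+=0$, $h_{12}^+=-63p^{(2)}$ and $h_{13}^+=0$. Hence

$$\xi^+=\Big(0,\ \ 0,\ \ -\tfrac2{27}\varepsilon,\ \ \tfrac12h_{13},\ \ 63\chi_2+\tfrac{28}9\varepsilon\Big).$$

Thus $J$ is strictly triangular, and we can choose a norm for $\xi$ in which $\|J\|\le1/8$. On a small ball about the fixed state, we then have $\|\partial\xi^+/\partial\xi\|\le1/4$ and $\|\partial\xi^+/\partial\pi\|\le C_1$, for some $C_1\ge1$.

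Next, we bound the change in $\pi$. At the fixed state, $\varrho=u-Hs=0$ and $t_2^Tu=t_3^Tu=0$. Also, $g=O(\|\varrho\|)$ in (2.3). Thus (2.3) gives $\|\pi^+-\pi\|=o(1)\|\varrho\|$ as the state tends to the fixed state. On the other hand, $\varrho=(H^+-H)s$ gives

$$\|\varrho\|\le C(\|\xi^+-\xi\|+\|\pi^+-\pi\|).$$

After shrinking the ball, we therefore have

$$\|\pi^+-\pi\|\le\frac1{4C_1}\|\xi^+-\xi\|.$$

As long as states $k$ and $k+1$ lie in the ball, the mean value inequality now yields

$$\|\xi_{k+2}-\xi_{k+1}\|\le\tfrac12\|\xi_{k+1}-\xi_k\|.$$

So the length of the orbit up to any first exit from the ball is at most $4\|\xi_1-\xi_0\|$. This bound tends to zero as the initial state tends to the fixed state. An orbit starting close enough thus never exits, has finite length, and converges. □

It remains to show that the algorithm can produce $H^\circ$ by itself.

**Theorem 5.4.** *There is a problem (2.1) with four variables, five $C^\infty$ residuals and one linear constraint that satisfies Assumptions 2.1 and has the following properties. The residuals vanish at $x^*$ and are linear near $x^*$, and $H_*$ has condition number less than $3$. Apply Algorithm 1 with $B_0=0$, any $\eta,\nu>0$, the GMW modification with $0<\delta<1/3$, and either BFGS or DFP. Then, for all $x_0$ in a nonempty open set:*

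(i) *every update is performed, and $H_k$ converges to a nonsingular indefinite matrix;*

(ii) *$x_k\to x^*$, and $\|e_{k+1}\|/\|e_k\|$ converges to a number in $(0.6,0.7)$;*

(iii) *every horizontal step satisfies the strong Wolfe conditions*

$$\phi(x_k+h_k)\le\phi_k+\tfrac12\nabla\phi_k^Th_k,\qquad |\nabla\phi(x_k+h_k)^Th_k|\le0.9\,|\nabla\phi_k^Th_k|.$$

*Proof.* Let $F=(H_*^{1/2}z,f_4(z),f_5(z))$, with $f_4$ and $f_5$ supported in the unit balls about $t_1+t_2$ and $t_1$. These balls are disjoint and do not meet $\{\|z\|<4\}$. Using affine functions multiplied by cutoffs, we prescribe the data in Table 1.

Table 1. Values and gradients of the two extra residuals

| $z$ | $f_4$ | $\nabla f_4$ | $f_5$ | $\nabla f_5$ |
|---|---|---|---|---|
| $t_1+t_2$ | $-21$ | $-w_1-21w_2$ | $-21$ | $w_1$ |
| $t_1$ | $1$ | $-w_1$ | $0$ | $\sqrt{21}\,w_2$ |

We first follow the run from $x_0=(t_1+t_2,0)$.

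*Iteration 0.* The matrix $H_0=Q_0\succeq H_*$ is not modified. From Table 1,

$$Z^T\nabla\phi_0=21w_1+\tfrac{891}2w_2=Q_0t_2.$$

So $s_0=-t_2$ and $z_1=t_1$. Further,

$$Q_1=H_*+w_1w_1^T+21w_2w_2^T,\qquad y_0=21w_2,$$

which gives $H_0's_0=-\frac{51}2w_2$ and $u_0=-\frac92w_2$. These two vectors are parallel, so both updates give

$$B_1=-21w_2w_2^T,\qquad H_1=H_*+w_1w_1^T.$$

*Iteration 1.* The matrix $H_1$ is not modified either. Since $Z^T\nabla\phi_1=20w_1$ and $H_1t_1=22w_1$, we get $s_1=-\frac{10}{11}t_1$ and $z_2=t_1/11$. The extra residuals vanish near $z_2$. Hence $y_1=0$ and

$$H_1'=H_*-21w_2w_2^T=H^\circ.$$

As $u_1=H_*s_1=H^\circ s_1$, the update gives $H_2=H^\circ$. This is the fixed state of Lemma 5.3.

In these two iterations, all denominators are nonzero, both update tests hold strictly, and $H_0,H_1\succ\delta I$. So $(z_2,H_2)$ depends continuously on $x_0$ in a neighborhood of the chosen point in $\mathbf R^4$. Also, $x_k'=0$ for $k\ge1$.

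By Lemma 5.3, for $x_0$ in a smaller neighborhood, the later states stay as close to $(H^\circ,0)$ as we wish, and converge. The factors $\zeta_{k+1}/\zeta_k$ stay close to $2/3$, so the iterates remain in $\{\|z\|<4\}$, where the problem coincides with (5.1). This proves (i) and (ii).

For (iii), consider the ratios

$$\frac{\phi(x_k+h_k)-\phi_k}{\nabla\phi_k^Th_k}\qquad\text{and}\qquad\frac{\nabla\phi(x_k+h_k)^Th_k}{\nabla\phi_k^Th_k}.$$

On the reference run, they equal $(1771/1782,\,0)$ for $k=0$, $(2641/4400,\,21/220)$ for $k=1$, and $(5/6,\,2/3)$ for $k\ge2$. The first two pairs depend continuously on $x_0$, and the later ones are a continuous function of the state. Shrinking the neighborhood once more gives (iii). □

By (iii), a line search that accepts a unit step satisfying these conditions does not change the runs. Replacing $F(x)$ by $aF(x/a)$, $a>0$, multiplies the iterates and gradients by $a$ and leaves all the matrices unchanged. The runs can therefore be made to meet the activity and stationarity tolerances of [15] from the first iteration.

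## 6. Conclusions

We examined the effect of a Hessian modification that is used for the step but not for the structured update. Under the stated local assumptions, and among runs with bounded modified matrices and inverses, minimal rank is necessary and sufficient for a guarantee of two-step superlinear convergence. The Moré–Sorensen and Cheng–Higham factorizations with a small floor give this rate from inaccurate, indefinite initial matrices. The Gill–Murray–Wright factorization can hold the method at a linear rate, even where the residuals are linear and one Gauss–Newton step would solve the problem.

Our positive results for BFGS retain the boundedness proviso (E). We have not analyzed variants that reset $B_k$ or add the correction to it.
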